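# Exact Stability Region and Generic Critical Exponents for Dual-AoI Transmission Scheduling with Random Data Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sensors that buffer randomly arriving packets. At most $M$ of them transmit per slot, over a finite-state Markov channel with positive transition probabilities and sensor-dependent losses. Zhang, Cao and Cao stated a necessary and sufficient condition for the average age of information (AoI) cost of such a system to be finite. We show that their condition is sufficient for stabilizability but not necessary, and we find the exact condition for both of their AoI functions.

We then analyze the boundary of the stability region, assuming that the scheduler observes the channel state and excluding certain ties among growth and decay rates. For AoI functions that are exponential up to polynomial factors, stabilizability is equivalent to the convergence of explicit series. If one sensor with exponential cost approaches its channel limit with margin $\varepsilon$, while all other stability constraints remain strict, the optimal cost has exact order $\varepsilon^{-1-\eta}(\ln(1/\varepsilon))^{-\eta}$. The exponent $\eta$ has a closed form. It need not be an integer when $M=1$, and it vanishes when $M\ge2$.

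## I. Introduction

A monitoring center (MC) that tracks an unstable process pays a cost that grows exponentially with the AoI. Rare long outages can then dominate the average cost, so the first question about a scheduler is whether it keeps this cost finite. When data arrive at random, two ages are involved: that of the packet at the local sensor (AoLI) and that of the packet at the receiver (AoRI).

Zhang, Cao and Cao [1] studied this dual-AoI model over a Gilbert–Elliott (GE) channel. Their main stability result [1, Theorem 4] states that the estimation cost under their threshold policy is bounded if and only if

$$\rho\big(\Omega(I-\lambda_i\mathcal P_i)\big)\,\rho^2(A_i)<1\quad\text{for all } i. \tag{1}$$

Here $\Omega$ is the channel transition matrix, $\lambda_i$ the arrival rate, $\mathcal P_i$ the diagonal matrix of success probabilities, and $A_i$ the system matrix.

Three issues remain. Condition (1) credits a slot only when an arrival and a success coincide, although the buffer allows a packet to wait. It is derived one sensor at a time, without accounting for contention. Finally, it does not say how large the optimal cost becomes near the boundary. Our contributions are as follows.

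1. We replace (1) by the exact condition $\max\{1-\lambda_i,\rho(\Omega(I-\mathcal P_i))\}\rho^2(A_i)<1$, valid for all $N$ and $M$. A deterministic stationary policy that uses only the AoRI achieves it (Theorem 1).
2. With observed channel states and no ties, we give a series test that decides stabilizability on the boundary itself, for AoI functions that are exponential up to polynomial factors (Theorem 2). When $M=1$, the test couples the sensors.
3. With observed channel states and no ties, we determine the optimal cost up to a constant factor, uniformly over all nondecreasing AoI functions of one sensor, when the other sensors are fixed strictly inside the region (Theorem 3). This gives the exact order of divergence at the boundary (Corollary 1).

Section II reviews earlier work and Section III defines the model. Section IV presents the policies and results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

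*Notations:* $\rho(\cdot)$ is the spectral radius and $\mathbf 1\{\cdot\}$ an indicator. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1\{E\}]$. The letters $c,C$ denote positive constants that may change between occurrences and may depend on the fixed model parameters, including $N$. The relation $X\asymp Y$ means $cY\le X\le CY$. Sums over $n$ start at $0$ unless indicated otherwise. If $a=\infty$, then $e^{-an}$ means $\mathbf 1\{n=0\}$.

## II. Related Works

For one sensor that always has fresh data, the exact stability condition over a Markov fading channel was found in [2]. For one source and a network of erasure links, [3] gives a cut condition. A buffered sensor resembles two links in series, so the single-sensor form of our Theorem 1 is to be expected from [2], [3].

For several sensors, Liu et al. obtained exact conditions over multiple Markov [4] and semi-Markov [5] channels. Their loss probabilities may depend on the frequency, which we do not model, but they do not depend on the sensor. Only the most unstable plant then matters. For memoryless sensor-dependent links, Wu et al. [6] gave the necessary condition $(1-p_i)\rho^2(A_i)<1$ and a stronger sufficient condition based on grouping the sensors. Theorem 1 shows that the necessary condition already suffices with one channel.

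Scheduling for linear AoI with buffered random arrivals was studied in [7]. Recent index-based work treats bufferless arrivals [8] and partially observed Markov channels [9]. To our knowledge, no earlier work determines the boundary behavior for heterogeneous sensors on a shared channel. Table I compares the stability results.

Three of our ingredients are borrowed. The policy of Theorem 1 is an age version of the largest-weighted-delay-first rule [10]. The rounds of Algorithm 1 follow the persistent serial policy of [5], to which we add timed interruptions. Our martingales build on the standard Perron-vector martingale for Markov additive processes [11].

**Table I. Comparison of stability results**

| Reference | Random arrivals | Channel memory | Sensor-dependent links | Result |
|---|---|---|---|---|
| [2] | No | Yes | One sensor | Exact region |
| [4], [5] | No | Yes | No | Exact region |
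| [6] | No | No | Yes | Inner and outer bounds |
| [1] | Yes | Yes | Yes | Condition (1), which is not necessary |
| This work | Yes | Yes | Yes | Exact region; boundary test and cost order without ties |

## III. System Model and Problem Formulation

### A. Memory-based Channel Model

The sensors are indexed by $\mathcal N=\{1,\dots,N\}$. The channel state $\vartheta(k)$ is a finite Markov chain whose transition matrix $\Omega$ has positive entries. This includes the GE channel of [1] and, through a product state, independent GE channels for different sensors.

Given the channel path, the outcomes $\theta_i(k)\in\{0,1\}$ are independent, and $\theta_i(k)=1$ with probability $p_i^{\vartheta(k)}$. We assume $\mathcal P_i=\operatorname{diag}\{p_i^\vartheta\}\ne0$. The decisions $d_i(k)\in\{0,1\}$ satisfy $\sum_i d_i(k)\le M$, where $M\ge1$. Sensor $i$ *succeeds* in slot $k$ if $d_i(k)\theta_i(k)=1$, whether or not its packet is new. Successes are acknowledged.

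### B. AoI Functions

The arrival indicators $\gamma_i(k)$ are independent Bernoulli variables with means $\lambda_i\in(0,1]$. They are independent of the channel and the outcomes. Starting from $\Delta_i^L(0)=0$ and $\Delta_i^R(0)=1$, the AoLI and AoRI evolve as in [1]:

$$\Delta_i^L(k)=\begin{cases}0,&\gamma_i(k)=1,\\ \Delta_i^L(k-1)+1,&\text{otherwise,}\end{cases}\qquad 
\Delta_i^R(k)=\begin{cases}\Delta_i^L(k-1)+1,&d_i(k)\theta_i(k)=1,\\ \Delta_i^R(k-1)+1,&\text{otherwise.}\end{cases}$$

An *AoI function* is a nondecreasing map $f_i:\{0,1,\dots\}\to[0,\infty)$. It has *rate* $r_i\ge0$ if

$$\ln(1+f_i(n))=r_in+O(\ln n)\quad\text{as } n\to\infty.$$

Both functions considered in [1] have a rate.

**Example 1.** The function $f_i(n)=e^{r_in}-1$, with $r_i>0$, has rate $r_i$.

**Example 2.** In remote estimation,

$$f_i(n)=\operatorname{Tr}\Big(A_i^n\bar P_i(A_i^T)^n+\sum_{l=0}^{n-1}A_i^l\Sigma_i(A_i^T)^l\Big),$$

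where $\bar P_i$ is the steady-state error covariance of the local Kalman filter and $\Sigma_i$ is the process noise covariance. We make the usual assumption that $(A_i,\Sigma_i^{1/2})$ is controllable. Positive definiteness of the controllability Gramian gives $f_i(n)\ge c\rho^{2n}(A_i)$ for large $n$. With the Jordan form, this gives the rate $r_i=2\ln\max\{1,\rho(A_i)\}$.

### C. Problem Formulation

Let $\mathcal F_k$ be generated by all channel states, outcomes, arrivals and decisions through slot $k$. A policy $\pi$ chooses $d(k)$ from $\mathcal F_{k-1}$ and $\vartheta(k)$, possibly at random. Thus the observed channel state determines the success probabilities, as in the decision process of [1].

**Problem 1.** Determine $J^*=\inf_\pi J(\pi)$, where

$$J(\pi)=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i=1}^N\mathbb E f_i(\Delta_i^R(k)).$$

The system is *stabilizable* if $J^*<\infty$. We write $J_i$ for the corresponding average cost of sensor $i$, so that $J\le\sum_iJ_i$. The *arrival limit* and the *channel limit* of sensor $i$ are

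$$a_i=-\ln(1-\lambda_i),\qquad b_i=-\ln\rho\big(\Omega(I-\mathcal P_i)\big).$$

Both lie in $(0,\infty]$. For $j\ne i$, let $\vartheta_{ij}$ minimize $p_i^\vartheta/p_j^\vartheta$ over the states with $p_j^\vartheta>0$. We use four elementary facts.

- **(F1)** By induction, $\Delta_i^L(k)\le\Delta_i^R(k)\le\Delta_i^R(k-1)+1$.
- **(F2)** Given $\mathcal F_k$, sensor $i$ has no arrival in the next $n$ slots with probability at most $Ce^{-a_in}$. Also, $\Pr\{\Delta_i^L(k)=n\}\ge ce^{-a_in}$ for $k\ge n+2$.
- **(F3)** Let $x\in(0,1]$ and $x\mathcal P_i\ne I$. Then $\Omega(I-x\mathcal P_i)$ has spectral radius $e^{-\beta}>0$ and a strictly positive right eigenvector $u$ for it. Indeed, the matrix has a positive diagonal entry, and a nonnegative Perron vector $u=e^\beta\Omega(I-x\mathcal P_i)u$ is positive because $\Omega$ is.
- **(F4)** In (F3), if $b_j>\beta$, then $xp_i^{\vartheta_{ij}}<p_j^{\vartheta_{ij}}$. Otherwise $\mathcal P_j\le x\mathcal P_i$ entrywise, and monotonicity of the spectral radius gives $b_j\le\beta$.

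By (F1) and (F2), every policy satisfies

$$J(\pi)\ge c\sum_n f_i(n)e^{-a_in}. \tag{2}$$

## IV. The Proposed Scheduling Policies

### A. Weighted-AoRI Policy and the Stability Region

Given weights $w_i>0$, the *weighted-AoRI policy* schedules in slot $k$ the sensor that maximizes $w_i\Delta_i^R(k-1)$, with ties going to the smallest index. The other $M-1$ transmissions may be assigned arbitrarily.

**Theorem 1.** *Let each $f_i$ have rate $r_i$.*

*(i) If $r_i<\min\{a_i,b_i\}$ for all $i$, the weighted-AoRI policy has finite cost for any weights with $r_i<w_i<\min\{a_i,b_i\}$.*

*(ii) If the system is stabilizable, then $\sum_nf_i(n)e^{-\min\{a_i,b_i\}n}<\infty$ for all $i$. In particular, $r_i\le\min\{a_i,b_i\}$.*

*Consequently, for Example 2 the system is stabilizable if and only if*

$$\max\big\{1-\lambda_i,\ \rho(\Omega(I-\mathcal P_i))\big\}\,\rho^2(A_i)<1\quad\text{for all } i. \tag{3}$$

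*For Example 1, the same holds with $e^{r_i}$ in place of $\rho^2(A_i)$.*

*Proof.* See Appendix A. ∎

The policy does not use the channel state. Hence (3) is also exact when that state is delayed or hidden.

**Remark 1.** The matrix $I-\lambda_i\mathcal P_i$ dominates both $I-\mathcal P_i$ and $(1-\lambda_i)I$ entrywise, so (1) implies (3). The converse fails. For $N=M=1$, $\lambda=p^0=p^1=1/2$ and $\rho^2(A)=3/2$, the left sides of (1) and (3) are $9/8$ and $3/4$.

In this example, every policy that transmits whenever the AoRI is at least a finite threshold $h$ is stable. If $\Delta^R(k)\ge n>h$, the sensor was scheduled in each of the last $n-h$ slots, and these slots contain no arrival followed by a success. This event has probability at most $(n-h+1)2^{-(n-h)}$, whereas $f(n)$ grows like $(3/2)^n$ up to a polynomial factor. The necessity assertion of [1, Theorem 4] therefore does not hold for the buffered model.

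### B. A Lower Bound for All Policies

Condition (3) does not involve $M$. Contention appears at the next order. Define

$$\mu_{ij}=\begin{cases}p_i^{\vartheta_{ij}}/p_j^{\vartheta_{ij}},&M=1,\\0,&M\ge2.\end{cases}$$

When $r_j\le b_j$ for all $j\ne i$, the *sharing exponent* of sensor $i$ is

$$\eta_i=\sum_{j\ne i:\ r_j>b_i}\eta_{ij},\qquad \eta_{ij}=\frac{\ln(1-\mu_{ij})}{\ln(1-b_i/r_j)}. \tag{4}$$

If $b_i<r_j\le b_j$, then (F4) gives $\mu_{ij}<1$, so $0\le\eta_{ij}<\infty$.

**Lemma 1.** *Let $b_i<\infty$. Let $\mathcal G$ be a set of sensors $j\ne i$ whose AoI functions have rates $r_j\in(b_i,b_j]$, and put $\eta=\sum_{j\in\mathcal G}\eta_{ij}$. Every policy with finite cost $J$ satisfies*

$$J\ge c\sum_nf_i(n)\Big(1+\frac nB\Big)^{\eta}e^{-b_in},\qquad B=1+\ln(1+J),$$

*where $c$ depends neither on the policy nor on $f_i$.*

*Proof.* See Appendix B. ∎

**Remark 2.** The following heuristic explains (4). An outage of sensor $i$ lasts $t$ slots with probability about $e^{-b_it}$. A sensor $j$ last served at time $s$ of this outage contributes about $e^{r_j(t-s)-b_it}$ to the cost. If $r_j>b_i$, it must be served again by about time $s\,r_j/(r_j-b_i)$, so the interruptions are geometrically spaced. On a single channel, each interruption multiplies the outage probability by at least $1/(1-\mu_{ij})$. Together they produce the factor $t^{\eta_{ij}}$.

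### C. Calendar Policy

We now construct a policy that matches Lemma 1. Its inputs are finite *design rates*, labeled so that $r_1\ge\dots\ge r_N\ge0$, with $r_i\le b_i$. Call $i$ *critical* if $r_i=b_i$. We require that no other sensor has the same design rate as a critical sensor.

The *guests* of $i$ are the sensors in $\mathcal G_i=\{j:r_j>r_i\}$. For critical $i$, set $\beta_i=b_i$ and $x_i=1$. For any other $i$, choose $\beta_i\in(r_i,b_i)$ below the rates of all its guests. By continuity, there is then $x_i\in(0,1)$ with $\rho(\Omega(I-x_i\mathcal P_i))=e^{-\beta_i}$. In both cases,

$$r_j>\beta_i\ \text{ for } j\in\mathcal G_i,\qquad r_j<\beta_i\ \text{ for } j\notin\mathcal G_i\cup\{i\}. \tag{5}$$

Choose large integers $B_i$. For $j\in\mathcal G_i$, put $R_{ij}=r_j/(r_j-\beta_i)$ and define deadlines, depending on $(i,j)$, by

$$t_1=B_i,\qquad t_{m+1}=\big\lfloor R_{ij}(t_m-2\sqrt{t_m})\big\rfloor. \tag{6}$$

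The $m$th *window* of $j$ consists of the integers $t$ with $t_m-\sqrt{t_m}<t\le t_m$.

> **Algorithm 1: Calendar policy**
>
> A *round* runs *episodes* led by sensors $1,\dots,N$, in this order. A new round begins after the episode led by $N$, or immediately after any aborted episode. In the $t$th slot of an episode led by $i$:
>
> 1. Schedule $j\in\mathcal G_i$ if $t\equiv j\pmod N$, the channel state is $\vartheta_{ij}$, and $t$ lies in a window of $j$ in which $j$ has not yet succeeded.
> 2. Unless $M=1$ and step 1 scheduled a guest, schedule $i$ with probability $x_i$.
> 3. If $i$ succeeds, the episode is *completed*. Otherwise, if a window ends at $t$ without a success of its guest, the episode is *aborted*.

Step 1 selects at most one guest, so the policy is feasible. It uses channel states, acknowledgments and counters, and it ignores the arrivals.

**Lemma 2.** *Fix the design rates and $D\ge2$. Put*

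$$g_l(n)=\begin{cases}(1+n/B_l)^{\eta_l}e^{-b_ln},&l\text{ critical},\\(1+n)^{-D}e^{-r_ln},&\text{otherwise,}\end{cases}$$

*with $\eta_l$ computed from the design rates. There are constants $B_0,C,C_1\ge1$, with $B_0$ an integer, such that for all $B_1,\dots,B_N\ge B_0$ and all AoI functions, Algorithm 1 satisfies*

$$J_l\le C\,\Gamma_l\times\begin{cases}\sum_nf_l(n)g_l(n),&r_l<a_l,\\ \sum_nf_l(n)e^{-a_ln},&r_l=a_l<b_l,\end{cases}\qquad \Gamma_l=\exp\Big(C_1\sum_{i:\ l\in\mathcal G_i}B_i\Big).$$

*Proof.* See Appendix C. ∎

### D. Stability Analysis at the Boundary

By Theorem 1(ii), only rates $r_i\le\min\{a_i,b_i\}$ need to be considered.

**Theorem 2.** *Let each $f_i$ have rate $r_i\le\min\{a_i,b_i\}$. Assume there are no ties, in the sense that every $i$ with $r_i=b_i$ satisfies $b_i<a_i$ and $r_j\ne r_i$ for all $j\ne i$. Then the system is stabilizable if and only if*

$$\sum_{n\ge1}f_i(n)\big(e^{-a_in}+n^{\eta_i}e^{-b_in}\big)<\infty\quad\text{for all } i. \tag{7}$$

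*When (7) holds, Algorithm 1 with suitable parameters has finite cost.*

**Theorem 3.** *Fix a sensor $i$. For each $j\ne i$, fix an AoI function of rate $r_j<\min\{a_j,b_j\}$. The following estimates hold for every AoI function $f_i$, with constants independent of $f_i$.*

*(a) If $b_i<a_i$ and $r_j\ne b_i$ for all $j\ne i$, then*

$$1+J^*\asymp\inf_{B\ge1}\Big\{e^B+\sum_nf_i(n)\Big(1+\frac nB\Big)^{\eta_i}e^{-b_in}\Big\}. \tag{8}$$

*(b) If $a_i<b_i$, then $1+J^*\asymp1+\sum_nf_i(n)e^{-a_in}$.*

*In each case the two sides are finite or infinite together, and Algorithm 1 attains the upper bound.*

*Proof of Theorems 2 and 3.* See Appendix D. ∎

**Corollary 1.** *In the setting of Theorem 3, let $1+f_i(n)\asymp e^{(\min\{a_i,b_i\}-\varepsilon)n}$, uniformly in $n$ and in small $\varepsilon>0$. As $\varepsilon\downarrow0$,*

$$J^*\asymp\frac{1}{\varepsilon^{1+\eta_i}\,(\ln(1/\varepsilon))^{\eta_i}}\quad\text{in case (a)},\qquad J^*\asymp\frac1\varepsilon\quad\text{in case (b)}.$$

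**Corollary 2.** *Let the arrival processes instead be independent two-state Markov chains, independent of the channel and the outcomes. Let $\tilde\lambda_i\in(0,1)$ be the probability of remaining in the no-arrival state, and $\bar\lambda_i\in(0,1)$ that of remaining in the arrival state. Then Theorems 1–3 and Corollary 1 hold with $1-\lambda_i$ replaced by $\tilde\lambda_i$.*

*Proof of Corollaries 1 and 2.* See Appendix E. ∎

In particular, $\bar\lambda_i$ does not affect the stability region, in contrast with [1, Corollary 2].

**Remark 3.** For $M\ge2$, condition (7) is the same as if every sensor had its own channel. Thus, without ties, a second channel removes the effect of contention on stabilizability and on the exponent in Corollary 1, for any $N$.

**Remark 4.** The no-tie assumption cannot simply be dropped. Take $N=2$, $M=1$, one channel state, $\lambda_1=\lambda_2=1$ and $p_1=p_2=1/2$. Let $f_1(n)=f_2(n)=2^n/n^2$ for large $n$. Then $\eta_1=\eta_2=0$ and (7) holds. However, under any policy, $n$ consecutive slots contain at most one success with probability at least $(n+1)2^{-n}$. On that event some AoRI is at least $n$, so the cost is infinite.

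## V. Numerical Examples

All values in this section are computed from the formulas above.

### A. Size of the Stability Region

Consider the channel used in [1], with

$$\Omega=\begin{bmatrix}0.5&0.5\\0.2&0.8\end{bmatrix},\qquad \mathcal P_1=\operatorname{diag}\{0.5,1\}.$$

Here $e^{-b_1}=1/4$. The suprema of the admissible values of $\rho^2(A_1)$ are as follows.

| $\lambda_1$ | Condition (1) | Exact condition (3) |
|---|---|---|
| 0.5 | 1.72 | 2 |
| 0.75 | 2.54 | 4 |
| 0.9 | 3.33 | 4 |

### B. Effect of Sharing

On the same channel, let $\lambda_1=0.9$ and $f_1(n)=(4e^{-\varepsilon})^n-1$. Add $N-1$ sensors with $\lambda_j=0.9$, $\mathcal P_j=\operatorname{diag}\{0.9,1\}$ and $f_j(n)=8^n-1$. They lie strictly inside the region, since $8<\min\{10,20\}$. For $M=1$ we have $\mu_{1j}=5/9$ and $b_1/r_j=2/3$, so

$$\eta_1=(N-1)\frac{\ln(9/4)}{\ln3}\approx0.738\,(N-1).$$

With five sensors, the exponent $1+\eta_1$ in Corollary 1 is about $3.95$ on one channel. On two channels it equals $1$.

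Sharing can also destroy stability. Take two sensors, one channel state, $\lambda_1=\lambda_2=1$, $p_1=1/2$, $p_2=1$ and $f_2(n)=4^n-1$. Let $f_1(n)=2^n/n^s$ for large $n$. Sensor 2 is stabilizable alone, and sensor 1 is stabilizable alone exactly when $s>1$. On one shared channel $\eta_1=1$, so the pair is stabilizable exactly when $s>2$.

## VI. Conclusion

For both AoI functions of [1], the stability region is determined by separate arrival and channel limits for each sensor. With observed channel states and no ties, contention acts at the boundary through the sharing exponent (4). This exponent determines both the series test and the order of divergence of the optimal cost. The boundary behavior under ties or hidden channel states remains open, as does the best dependence of the constants on $N$.

## Appendix A: Proof of Theorem 1

Part (ii) follows from (2) and, when $b_i<\infty$, from Lemma 1 with $\mathcal G=\emptyset$. The proof of that lemma does not use Theorem 1.

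In both examples, the stated spectral condition is equivalent to $r_i<\min\{a_i,b_i\}$ for all $i$. Moreover, $f_i(n)\ge ce^{r_in}$ for large $n$ whenever $r_i>0$. The last assertions therefore follow from (i) and (ii). It remains to prove (i).

Choose $\delta>0$ with $w_i+\delta<\min\{a_i,b_i\}$ for all $i$. For an interval $\mathcal I$ of $m$ slots, let $E_i(\mathcal I)$ be the event that no $s<s'$ in $\mathcal I$ satisfy $\gamma_i(s)=\theta_i(s')=1$.

Given the past, the probability that the next $n$ outcomes of sensor $i$ are zero is a row sum of $(\Omega(I-\mathcal P_i))^n$. It is at most $Ce^{-b_in}$, by (F3) or trivially if $\mathcal P_i=I$. Splitting according to the first arrival in $\mathcal I$ gives

$$\Pr\{E_i(\mathcal I)\mid\mathcal F_{\min\mathcal I-1}\}\le Ce^{-a_im}+C\sum_{s=1}^me^{-a_i(s-1)}e^{-b_i(m-s)}\le C_2e^{-(w_i+\delta)m} \tag{9}$$

for some $C_2\ge1$.

Let $V(t)=\max_iw_i\Delta_i^R(t)$, let $\ell(t)$ be the smallest maximizing index, and put $\bar w=\max_iw_i$. Fix $k$ and a block length $L$. Let $E$ be the event that $V(t)\ge\bar wL$ for all $t\in[k,k+L]$. Outside $E$, (F1) gives $V(k+L)\le2\bar wL$.

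We first bound the number of changes of $\ell(t)$ on $E$. Call $i$ *fresh* at time $t$ if its time stamp $t-\Delta_i^R(t)$ exceeds $k$. Time stamps are nondecreasing. A fresh sensor has weighted age below $\bar wL$ within the block, so on $E$ the maximizer is never fresh.

Before $i$ becomes fresh, its time stamp can take only the values $k-\Delta_i^R(k)$ and $k-\Delta_i^L(k)$. Hence the block splits into at most $2N+1$ intervals on each of which the non-fresh sensors and their time stamps are fixed. On such an interval their weighted ages are affine in $t$, so each index equals $\ell(t)$ on a subinterval. Thus, on $E$, the sequence $\ell(k+1),\dots,\ell(k+L)$ has at most $\nu=N(2N+1)$ constant runs.

Suppose a run occupies $\mathcal I$ and has value $i$. Sensor $i$ is scheduled in every slot of $\mathcal I$ after the first, and it is not fresh at the end of $\mathcal I$. Hence $E_i(\mathcal I)$ occurs. By (9), the conditional probability, given $\mathcal F_k$, of $E$ together with a specified sequence $\ell(\cdot)$ is at most

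$$C_2^{\nu}\exp\Big(-\delta L-\sum_{t=k+1}^{k+L}w_{\ell(t)}\Big).$$

By (F1), $V(t)\le V(t-1)+w_{\ell(t)}$. There are at most $(NL)^\nu$ sequences with at most $\nu$ runs. Therefore

$$\mathbb E[e^{V(k+L)}\mid\mathcal F_k]\le(C_2NL)^\nu e^{-\delta L}e^{V(k)}+e^{2\bar wL}.$$

Choose $L$ so that the coefficient of $e^{V(k)}$ is at most $1/2$. Iteration gives $\sup_k\mathbb Ee^{V(k)}<\infty$. Since $f_i(n)\le Ce^{w_in}$, the cost is finite. ∎

## Appendix B: Proof of Lemma 1

Write $b=b_i$ and $g(n)=(1+n/B)^\eta e^{-bn}$. Take $u$ from (F3) with $x=1$, normalized by $\min u=1$, and put $\bar u=\max u$.

*Step 1: A submartingale.* Fix $k$. Let $S_j(t)$ count the successes of $j$ in slots $k+1,\dots,k+t$. Define

$$U_t=\mathbf 1\{S_i(t)=0\}\prod_{j\in\mathcal G}(1-\mu_{ij})^{S_j(t)},\qquad Z_t=e^{bt}u(\vartheta(k+t))U_t.$$

Condition on $\mathcal F_{k+t-1}$, on $\vartheta(k+t)=\vartheta$ and on the action. For $M=1$, the mean of $U_t$ is $U_{t-1}$ multiplied by

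- $1-p_i^\vartheta$, if $i$ is scheduled;
- $1-\mu_{ij}p_j^\vartheta\ge1-p_i^\vartheta$, if $j\in\mathcal G$ is scheduled;
- $1$, otherwise.

For $M\ge2$, all $\mu_{ij}$ vanish and the factor is $1-p_i^\vartheta$ or $1$. Since $\Omega(I-\mathcal P_i)u=e^{-b}u$, the process $Z_t$ is a submartingale under every policy. Also $Z_0\ge1$ and $Z_t\le\bar ue^{bt}$.

*Step 2: Removing expensive paths.* Let $F(s)=\sum_jf_j(\Delta_j^R(s))$ and $Q=4\bar u(1+J)$. Let $\tau$ be the first $t\ge1$ with $F(k+t)>Qt^2e^{bt}$. Optional stopping and Markov's inequality give

$$1\le\mathbb EZ_{\min\{\tau,n\}}\le\mathbb E[Z_n;\tau>n]+\sum_{t=1}^n\frac{\bar u\,\mathbb EF(k+t)}{Qt^2}.$$

Average over the starting time $k$, on which $Z$ and $\tau$ depend. Since $\sum_{t\ge1}t^{-2}<2$, for each fixed $n$ we obtain

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[Z_n;\tau>n]\ge\frac12. \tag{10}$$

*Step 3: Counting interruptions.* Suppose $\tau>n$. Fix $j\in\mathcal G$, and put $R=r_j/(r_j-b)$ and $m=S_j(n)$. Let $s_1<\dots<s_m$ be the success times of $j$, measured from $k$. Set $s_0=0$ and $s_{m+1}=n+1$.

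For $0\le h\le m$ and $t=s_{h+1}-1\ge1$, we have $\Delta_j^R(k+t)\ge t-s_h$. Hence $f_j(t-s_h)\le Qt^2e^{bt}$. Since $f_j$ has rate $r_j$ and $\ln Q\le CB$,

$$r_j(t-s_h)\le bt+C\big(B+\ln(t+2)\big).$$

Rearranging gives

$$s_{h+1}\le Rs_h+C\big(B+\ln(1+s_{h+1})\big), \tag{11}$$

which also holds when $s_{h+1}=1$.

The logarithmic term in (11) is at most $s_{h+1}/2$ plus a constant. Thus $s_{h+1}\le2Rs_h+CB$, and so $\ln(1+s_{h+1})\le C(B+h)$. Substituting this back into (11) and iterating yields

$$n+1=s_{m+1}\le CR^m\sum_{h\ge0}(B+h)R^{-h}\le CBR^m.$$

Hence $1+n/B\le CR^m$. Since $1-\mu_{ij}=R^{-\eta_{ij}}$, we get $(1-\mu_{ij})^m\le C(1+n/B)^{-\eta_{ij}}$. Multiplying over $j\in\mathcal G$ gives

$$Z_n\mathbf 1\{\tau>n\}\le\frac{C}{g(n)}\,\mathbf 1\{\Delta_i^R(k+n)\ge n\}.$$

By (10),

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Pr\{\Delta_i^R(k)\ge n\}\ge cg(n).$$

*Step 4: Summation.* Since $B\ge1$,

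$$\sum_{m\ge n}g(m)\le g(n)\sum_{t\ge0}(1+t)^\eta e^{-bt}\le Cg(n).$$

Put $f_i(-1)=0$. The increments of $f_i$ are nonnegative, so Fatou's lemma and an exchange of sums give

$$J\ge c\sum_n\big(f_i(n)-f_i(n-1)\big)\sum_{m\ge n}g(m)=c\sum_{m\ge0}f_i(m)g(m).$$

No constant depends on $f_i$ or on the policy. ∎

## Appendix C: Proof of Lemma 2

Estimates for an episode or a round hold conditionally on the history before it begins. Their constants are uniform over all sufficiently large $B_1,\dots,B_N$.

*Step 1: The deadlines.* Fix $i$ and $j\in\mathcal G_i$, and write $R=R_{ij}$. For large $B_i$, induction in (6) gives

$$\sqrt R\,t_m\le Rt_m\big(1-3/\sqrt{t_m}\big)\le t_{m+1}\le Rt_m.$$

Hence the windows of $j$ are disjoint, and $\prod_m(1-3/\sqrt{t_m})\ge c$. It follows that $t_m\ge cB_iR^m$.

Consider an episode led by $i$, of length $T_i$. For the analysis, continue steps 1 and 2 of Algorithm 1 forever, ignoring step 3. This process agrees with the actual one through time $T_i$. Let $\vartheta_t$ be its channel state at local time $t$, and let $S_j(t)$ count the successes of $j$ through time $t$.

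A guest succeeds at most once per window, and its $m$th window opens after $t_m/2$. Therefore

$$R_{ij}^{S_j(t)}\le C(1+t/B_i). \tag{12}$$

*Step 2: Episode lengths and aborts.* For a guest $j$ we have $b_j\ge r_j>\beta_i$. By (F4), $x_ip_i^{\vartheta_{ij}}<p_j^{\vartheta_{ij}}$ and $x_i\mu_{ij}<1$. Take $u$ from (F3) with $x=x_i$, and define

$$U_t=\mathbf 1\{S_i(t)=0\}\prod_{j\in\mathcal G_i}(1-x_i\mu_{ij})^{S_j(t)},\qquad Z_t=e^{\beta_it}u(\vartheta_t)U_t.$$

Given the past and $\vartheta_t=\vartheta$, the mean of $U_t$ is exactly $(1-x_ip_i^\vartheta)U_{t-1}$. This is immediate if $M\ge2$ or no guest is scheduled. If $M=1$ and guest $j$ is scheduled, then $\vartheta=\vartheta_{ij}$ and $\mu_{ij}p_j^\vartheta=p_i^\vartheta$. Thus $Z_t$ is a martingale.

Put $\hat\eta_i=-\sum_{j\in\mathcal G_i}\ln(1-x_i\mu_{ij})/\ln R_{ij}$. For critical $i$, this equals $\eta_i$. By (12),

$$Z_t\ge ce^{\beta_it}(1+t/B_i)^{-\hat\eta_i}\quad\text{on }\{S_i(t)=0\}. \tag{13}$$

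Since $\mathbb EZ_t\le C$, it follows that

$$\Pr\{T_i>t\}\le C(1+t/B_i)^{\hat\eta_i}e^{-\beta_it}. \tag{14}$$

Now fix the $m$th window of a guest $j$. Let $I_t$ indicate that $j$ has not succeeded in this window by time $t$. Then $Z_tI_t$ is a supermartingale.

Consider a slot $t\equiv j\pmod N$ of the window, with $I_{t-1}=1$. With conditional probability at least

$$\Big(\min_{\vartheta,\vartheta'}\Omega_{\vartheta\vartheta'}\Big)\,p_j^{\vartheta_{ij}}\big(1-x_ip_i^{\vartheta_{ij}}\big)>0,$$

sensor $j$ succeeds and sensor $i$ does not. On that event $I_t=0$ and $Z_t\ge cZ_{t-1}$. Since $Z_t$ is a martingale, the conditional mean of $Z_tI_t$ is at most $(1-c')Z_{t-1}I_{t-1}$ for some $c'>0$.

The window contains at least $\sqrt{t_m}/N-1$ such slots, so $\mathbb E[Z_{t_m}I_{t_m}]\le Ce^{-c\sqrt{t_m}}$. Apply (13), absorb the polynomial factor, and sum over the guests. This gives

$$\Pr\{T_i=t,\ \text{aborted}\}\le Ce^{-\beta_it-c\sqrt t}\,\mathbf 1\{t\ge B_i\}. \tag{15}$$

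*Step 3: Waiting for sensor $l$.* Fix $l$. Write $g=g_l$, extend it by $g(n)=1$ for $n<0$, and put $\phi(t)=(1+t)^De^{r_lt}$. The definitions give, for integers $s,t\ge0$ and every integer $n$,

$$\phi(s+t)\le\phi(s)\phi(t),\qquad g(n-t)\le\phi(t)g(n). \tag{16}$$

By (14), $\Pr\{T_l>n\}\le Cg(n)$ for every integer $n$. If $i<l$, then $l\notin\mathcal G_i$, so (5) and (14) give $\mathbb E\phi(T_i)\le C$. If $i\le l$, then $r_l\le\beta_i$, so (15) gives

$$\mathbb E[\phi(T_i);\text{aborted}]\le C\sum_{t\ge B_0}(1+t)^De^{-c\sqrt t}.$$

The right side tends to zero as $B_0\to\infty$.

An *attempt* is the part of a round formed by episodes $1,\dots,l$, cut short if one of them aborts. Let $X$ be its length, and let $X'$ be the total length of its episodes before episode $l$. By (16) and successive conditioning, $\mathbb E\phi(X')\le C$. Hence

$$\Pr\{X>n\}\le C\,\mathbb Eg(n-X')\le Cg(n).$$

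Splitting according to which episode aborts, we can also fix $B_0$ so large that $\mathbb E[\phi(X);\text{attempt aborted}]\le1/2$ for every $l$.

Let $W$ be the number of slots from the start of a round through the first completion of an episode led by $l$. Let $X_1,X_2,\dots$ be the lengths of successive attempts. If $W>n$, then for some $m\ge0$ the first $m$ attempts abort and $X_1+\dots+X_{m+1}>n$. By (16),

$$\Pr\{W>n\}\le\sum_{m\ge0}2^{-m}Cg(n)\le Cg(n). \tag{17}$$

*Step 4: The rest of a round.* Let $H(k)$ be the time since the last success of $l$, with $H(0)=0$ and $H(k)=0$ in a success slot. Consider an episode led by $i>l$ that begins after slot $k_0$. Put

$$Y(t)=\min\{t,H(k_0+t)\},\qquad \Lambda_i=\sum_{t=1}^{T_i}\phi(Y(t)).$$

If $l\notin\mathcal G_i$, then $Y(t)\le t$, together with (5) and (14), gives $\mathbb E\Lambda_i\le C$.

If $l\in\mathcal G_i$, the terms with $t\le B_i$ sum to at most $B_i\phi(B_i)\le e^{CB_i}$. For $t_m<t\le\min\{t_{m+1},T_i\}$, the episode has survived deadline $t_m$. So $l$ succeeded in its $m$th window, and $Y(t)\le t-t_m+\sqrt{t_m}$. By (6),

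$$r_lY(t)-\beta_it\le(r_l-\beta_i)t_{m+1}-r_l(t_m-\sqrt{t_m})\le-r_l\sqrt{t_m}\le-c\sqrt t.$$

By (14), these terms have total expectation at most $C\sum_t(1+t)^{D+\hat\eta_i}e^{-c\sqrt t}\le C$. Hence $\mathbb E\Lambda_i\le Ce^{CB_i}$.

In a round whose episode $l$ is completed, call the completion slot and all later slots of the round *anchors*. We have $H=0$ at the completion slot, and $H(k_0+t)\le H(k_0)+Y(t)$ in each later episode. Set $\Lambda_i=0$ for episodes that do not take place. Then (16) and successive conditioning give, for a suitable $C_1$,

$$\mathbb E\sum_{s\text{ anchor of the round}}\phi(H(s))\le\mathbb E\prod_{i>l}(1+\Lambda_i)\le C\Gamma_l. \tag{18}$$

*Step 5: Time averages.* Regard slot $0$ as an anchor too, and assign each slot $k$ to the latest anchor $s\le k$. Every success of $l$ occurs at an anchor, because $l$ can be a guest only in episodes led by some $i>l$. Thus $H(k)=H(s)+k-s$. Moreover, if $k>s$, then a round begins in slot $s+1$ and its waiting time $W$ exceeds $k-s$.

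At most one slot assigned to $s$ has $H=n$. By (17) and (16), given $\mathcal F_s$, such a slot exists with probability at most

$$Cg(n-H(s))\le Cg(n)\phi(H(s)).$$

The anchors in $[1,K]$ belong to the first $K$ rounds. Hence (18) gives

$$\frac1K\sum_{k=1}^K\Pr\{H(k)=n\}\le C\Gamma_l\,g(n)\quad\text{for all } K\ge1,\ n\ge0. \tag{19}$$

*Step 6: Arrivals.* We have

$$\Delta_l^R(k)=H(k)+1+\Delta_l^L\big(k-H(k)-1\big),$$

where the last term is read as zero before the first success. The process $H$ is independent of the arrivals, because the policy ignores them. By (F2) and (19),

$$J_l\le C\Gamma_l\sum_nf_l(n+1)q(n),\qquad q(n)=\sum_{m=0}^ne^{-a_lm}g(n-m).$$

If $r_l<a_l$, then (16) gives $q(n)\le g(n)\sum_me^{-a_lm}\phi(m)\le Cg(n+1)$. If $r_l=a_l<b_l$, then $q(n)\le e^{-a_ln}\sum_m(1+m)^{-D}\le Ce^{-a_l(n+1)}$. These are the two claimed bounds. ∎

## Appendix D: Proof of Theorems 2 and 3

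*Theorem 2.* Necessity follows from (2) and Lemma 1 with $\mathcal G=\{j\ne i:r_j>b_i\}$. If $b_i=\infty$, the channel term in (7) is zero.

For sufficiency, use the actual rates as design rates, which the no-tie assumption permits. Choose $D\ge2$ with $f_l(n)\le C(1+n)^{D-2}e^{r_ln}$ for all $l$, and set every $B_l=B_0$. Each sensor satisfies one of

$$r_l<\min\{a_l,b_l\},\qquad r_l=a_l<b_l,\qquad r_l=b_l<a_l.$$

The bound of Lemma 2 is finite in the first case by the choice of $D$, and in the other two by (7).

*Theorem 3(a).* Let a policy have finite cost $J$, and put $B=1+\ln(1+J)$. Then $e^B=e(1+J)$. By Lemma 1 with $\mathcal G=\{j\ne i:r_j>b_i\}$, the expression in braces in (8) is at most $C(1+J)$. This proves the lower bound.

For the upper bound, use design rate $b_i$ for sensor $i$ and the actual rates for the others. Only $i$ is critical. Choose $D$ as above for the sensors $j\ne i$, and set $B_j=B_0$ for them. These choices do not depend on $f_i$.

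Given $B\ge1$, set $B_i=B_0+\lfloor B/C_1\rfloor$. Then $\Gamma_i\le C$, $\Gamma_j\le Ce^B$ for $j\ne i$, and $1+n/B_i\le C_1(1+n/B)$. Lemma 2 gives

$$J\le Ce^B+C\sum_nf_i(n)(1+n/B)^{\eta_i}e^{-b_in}.$$

Taking the infimum over $B$ proves (8).

*Theorem 3(b).* The lower bound is (2). For the upper bound, use design rate $a_i$ for sensor $i$ and the actual rates for the others. No sensor is critical. Lemma 2, with the same $D$ and every $B_l=B_0$, gives the claim. ∎

## Appendix E: Proof of Corollaries 1 and 2

*Corollary 1.* Replacing $f_i$ by $1+f_i$ changes the sums in Theorem 3 by at most a constant. Case (b) is then a geometric series.

In case (a), write $\eta=\eta_i$. Uniformly in $B\ge1$ and small $\varepsilon$,

$$\sum_ne^{-\varepsilon n}(1+n/B)^\eta\asymp\varepsilon^{-1}+B^{-\eta}\varepsilon^{-1-\eta}.$$

Hence

$$1+J^*\asymp\inf_{B\ge1}\big\{e^B+\varepsilon^{-1}+B^{-\eta}\varepsilon^{-1-\eta}\big\}.$$

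The choice $B=\ln(1/\varepsilon)$ gives the upper bound. For the lower bound, if $B\ge(1+\eta)\ln(1/\varepsilon)$, the first term is at least $\varepsilon^{-1-\eta}$. Otherwise the last term is at least $c\,\varepsilon^{-1-\eta}(\ln(1/\varepsilon))^{-\eta}$.

*Corollary 2.* The preceding proofs use the arrivals only through (F2) and their independence from the channel and the outcomes. For Markov arrivals, the conditional probability of no arrival in the next $n\ge1$ slots is at most $\tilde\lambda_i^{n-1}$. For $n\ge1$ and $k\ge n+2$,

$$\Pr\{\Delta_i^L(k)=n\}\ge\min\{1-\tilde\lambda_i,\bar\lambda_i\}\,(1-\bar\lambda_i)\,\tilde\lambda_i^{n-1}.$$

For $n=0$, the first factor alone is a lower bound. Thus (F2) holds with $a_i=-\ln\tilde\lambda_i$. ∎
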